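# The Metropolis algorithm on Lipschitz domains: a short proof by subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Diaconis, Lebeau and Michel on the Metropolis chain with small step $h$ in a bounded connected Lipschitz domain, for a measurable density bounded above and away from zero. The spectral gap $g$ has order $h^2$, the eigenvalues near $1$ satisfy a Weyl bound, and the worst-case total variation distance at time $n$ is comparable to $(1-g)^n$, uniformly in $n$ and $h$. The proof rests on one inequality, obtained by subdividing segments in a cube. The same inequality gives the limit of the rescaled eigenvalues with no further smoothness. We also recover the corresponding results for a fixed number $N$ of hard spheres of fixed diameter $\epsilon\le 1/(4N)$ with centers in $]-1,1[^d$, $d\ge2$.

## 1. Introduction and results

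Suppose that $N$ balls are to be placed at random in a box, without overlap. The method of Metropolis et al. [12] is to propose a small random displacement of one ball, accept it if the new configuration is legal, and repeat. How many steps are needed? Diaconis, Lebeau and Michel [6, 13] answered this question by first studying the following model.

### 1.1. Framework

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary. Let $\pi=\rho(x)dx$ be a probability measure on $\Omega$, with $\rho$ measurable and $0<m\le\rho\le M$. Writing $B_1$ for the unit ball, the Metropolis kernel on $\Omega$ is
$$t_h(x,dy)=m_h(x)\delta_x+\frac{1_{|x-y|<h}}{h^d|B_1|}\min\Big(\frac{\rho(y)}{\rho(x)},1\Big)dy,$$
where $m_h(x)$ makes the total mass equal to $1$. The associated operator $T_h$ is a self-adjoint contraction of $L^2(\pi)$. Put
$$g(h)=\operatorname{dist}\big(1,\operatorname{Spec}(T_h)\setminus\{1\}\big),\qquad D_h(n)=\sup_{x\in\Omega}\|t_h^n(x,\cdot)-\pi\|_{TV},$$
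where $\|\mu-\pi\|_{TV}=\sup_E|\mu(E)-\pi(E)|$.

### 1.2. Results

The main theorem combines Theorems 1 and 3 of [13].

**Theorem 1.** *For $\Omega$ and $\rho$ as above, there are $h_0>0$, $\delta_0\in\,]0,1/2[$ and $C_1,\dots,C_4>0$ such that, for all $h\in\,]0,h_0]$:*

*i) $\operatorname{Spec}(T_h)\subset[-1+\delta_0,1]$.*

*ii) The eigenvalue $1$ is simple, and $C_1h^2\le g(h)\le C_2h^2$.*

*iii) The spectrum in $[1-\delta_0,1]$ is discrete. For $0\le\lambda\le\delta_0$, counting multiplicities,*
$$\#\big(\operatorname{Spec}(T_h)\cap[1-\lambda,1]\big)\le C_3(1+\lambda h^{-2})^{d/2}.$$

*iv) For all $n\in\mathbb N$,*
$$\tfrac12(1-g(h))^n\le D_h(n)\le C_4(1-g(h))^n\le C_4e^{-ng(h)}.$$

**Remark.** In [13] the lower bound in iv) is written $ce^{-ng(h)}$. This follows from iv) when $n\le h^{-4}$, since $(1-g)^n\ge e^{-ng-ng^2}$ for $g\le1/2$. It cannot hold for all $n$, because of the upper bound $C_4(1-g)^n$. Thus iv) is the correct two-sided statement.

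Let $0=\nu_0<\nu_1\le\nu_2\le\cdots$ be the eigenvalues, with multiplicity, of the operator on $L^2(\pi)$ defined by the form
$$\mathcal E_0(u)=\frac\alpha2\int_\Omega|\nabla u|^2d\pi,\qquad u\in H^1(\Omega),\qquad\alpha=\frac1{d+2}.$$
For smooth data, this operator is $-\frac\alpha2(\Delta+\rho^{-1}\nabla\rho\cdot\nabla)$ with Neumann condition. Let $\mu_0(h)\le\mu_1(h)\le\cdots$ be the min-max values of $h^{-2}(1-T_h)$. By iii), those below $\delta_0h^{-2}$ list its spectrum in that range, with multiplicity.

**Theorem 2.** *Under the assumptions of Theorem 1, $\mu_k(h)\to\nu_k$ as $h\to0$, for each $k$. In particular, $h^{-2}g(h)\to\nu_1$.*

Since $\nu_k\to\infty$, this contains Theorem 2 of [13], where $\rho$ and $\partial\Omega$ are smooth. The result for hard spheres is Theorem 3, in Section 5.

### 1.3. Earlier work

The proof of Theorem 1 in [6, 13] extends functions from $\Omega$ to a torus, compares Dirichlet forms, and separates low and high Fourier modes. For iv), it splits the spectrum of $T_h$. One part is handled by the Weyl bound and $L^\infty$ estimates on eigenfunctions. The other is handled by a Sobolev embedding and a Nash inequality on a spectral subspace. The later papers on polytopes [7] and cusps [14] follow the same general strategy. Other methods give the gap, or convergence from an initial law with a density; see [1] for isoperimetric profiles and [2] for a transfer from the Poincaré inequality of a diffusion.

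Our proof of Theorem 1 occupies Sections 2 and 3. It needs no extension operator, Fourier analysis, Sobolev space or eigenfunction estimate, and iv) does not depend on iii). The only theorems it quotes are the spectral theorem and, for the lower bound in iv), Riesz–Thorin interpolation. The observation behind it is that the segment argument, which gives the gap of a convex domain in [13], can be applied inside each boundary chart and at every scale between $h$ and $1$.

The individual devices are known.

- The proof of i) is that of [6]; see also [14, §2].
- Deducing decay from local Poincaré inequalities and volume growth is the method of Diaconis and Saloff-Coste [8] for finite chains. Inequality (4) below is of super-Poincaré type [17].
- Counting eigenvalues by averages on cells is a form of Neumann bracketing. Related bounds for ball averages appear in [5].
- The decomposition of the kernel in Section 3 is the usual splitting of a minorized chain; compare [15].
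- Section 4 follows the compactness method of [4, 16]. Convergence of forms was used for Metropolis chains in [7, 14].

## 2. Variational approach

### 2.1. Basic properties

Sections 2 and 3 use only the following properties of the kernel.

**(H)** *The measure $\pi(dx)t_h(x,dy)$ is symmetric, and there are $\kappa,\Lambda>0$, independent of $h$, such that for every $x\in\Omega$,*
$$t_h(x,dy)\ge\kappa h^{-d}1_{|x-y|<h}\,\pi(dy),\qquad t_h\big(x,B(x,\Lambda h)\big)=1.$$

The Metropolis kernel satisfies (H) with $\kappa=1/(M|B_1|)$ and $\Lambda=1$.

We write $T=T_h$ and $g=g(h)$. Functions are real, $\|\cdot\|$ is the norm of $L^2(\pi)$, and $\mathcal E_h(u)=\langle(1-T)u,u\rangle$. Constants depend only on $\Omega,\rho,\kappa,\Lambda$, and $h$ is small. By (H),
$$\begin{aligned}\langle(1\pm T)u,u\rangle&=\frac12\iint(u(x)\pm u(y))^2\,\pi(dx)t_h(x,dy)\\&\ge\frac{\kappa}{2h^d}\iint_{|x-y|<h}(u(x)\pm u(y))^2\,d\pi\,d\pi.\end{aligned}\tag{1}$$

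### 2.2. Subdivision of the domain

We can write $\Omega=U_1\cup\dots\cup U_J$, where each $U_i$ is open and is the image of $]0,1[^d$ under a bi-Lipschitz map $\Phi_i$. Indeed, near a boundary point, $\Omega$ is given in orthonormal coordinates by $x_d>\varphi(x')$ with $\varphi$ Lipschitz. There we take the image of a small box under $(x',s)\mapsto(x',\varphi(x')+s)$, $s>0$. Around an interior point we take a small cube. Finitely many of these sets suffice, by compactness of $\overline\Omega$. Let $L\ge1$ be a Lipschitz constant for all the maps $\Phi_i^{\pm1}$.

For $0<r\le1$, partition $]0,1[^d$ into $\lceil1/r\rceil^d$ equal cubes. Their images under $\Phi_1,\dots,\Phi_J$ form a family $\mathcal Q_r$ of *cells*. Each point of $\Omega$ lies in at least one and at most $J$ cells, and
$$\#\mathcal Q_r\le Cr^{-d},\qquad\pi(Q)\ge cr^d,\qquad\operatorname{diam}Q\le L\sqrt d\,r\qquad(Q\in\mathcal Q_r).\tag2$$
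For $r=h/(2L\sqrt d)$ we speak of *small cells*. They have diameter less than $h$ and measure at least $ch^d$. We denote by $u_Q$ the $\pi$-average of $u$ on $Q$.

**Lemma 1.** *There is a constant $A$ such that, for $h\le r\le1$ and $u\in L^2(\pi)$,*
$$\sum_{Q\in\mathcal Q_r}\int_Q|u-u_Q|^2d\pi\le A\frac{r^2}{h^2}\mathcal E_h(u),\tag3$$
$$\|u\|^2\le A\frac{r^2}{h^2}\mathcal E_h(u)+Ar^{-d}\sum_{Q\in\mathcal Q_r}\Big(\int_Qu\,d\pi\Big)^2.\tag4$$

*Proof.* Let $Q=\Phi_i(K)$ be a cell, $v=u\circ\Phi_i$, and $n=\lceil2L\sqrt d\,r/h\rceil\le Cr/h$. For $x,y$ in the cube $K$, the points $x_j=x+\frac jn(y-x)$, $0\le j\le n$, lie in $K$ and satisfy $|x_{j+1}-x_j|<h/L$. By Cauchy–Schwarz,
$$|v(x)-v(y)|^2\le n\sum_{j=0}^{n-1}|v(x_j)-v(x_{j+1})|^2.$$
Each linear map $(x,y)\mapsto(x_j,x_{j+1})$ has determinant $n^{-d}$. Hence
$$\iint_{K\times K}|v(x)-v(y)|^2dx\,dy\le n^{d+2}\iint_{K\times K,\ |x-y|<h/L}|v(x)-v(y)|^2dx\,dy.$$
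The map $\Phi_i$ changes distances by a factor at most $L$ and volumes by a factor at most $L^d$. Since $m\le\rho\le M$, we get
$$\begin{aligned}2\pi(Q)\int_Q|u-u_Q|^2d\pi&=\iint_{Q\times Q}|u(x)-u(y)|^2d\pi\,d\pi\\&\le C\Big(\frac rh\Big)^{d+2}\iint_{Q\times Q,\ |x-y|<h}|u(x)-u(y)|^2d\pi\,d\pi.\end{aligned}$$
Divide by $\pi(Q)\ge cr^d$ and sum over $Q$. Each pair $(x,y)$ is counted at most $J$ times, so (1) gives (3). To obtain (4), after enlarging $A$, sum over $Q$ the identity
$$\int_Qu^2d\pi=\int_Q|u-u_Q|^2d\pi+\frac1{\pi(Q)}\Big(\int_Qu\,d\pi\Big)^2.\qquad\square$$

### 2.3. Localization of the spectrum

We have $\iint_{Q\times Q}(u(x)+u(y))^2d\pi\,d\pi\ge2\pi(Q)\int_Qu^2d\pi$. Summing over the small cells and using (1) gives
$$\langle(1+T)u,u\rangle\ge\frac{\kappa}{Jh^d}\sum_Q\pi(Q)\int_Qu^2d\pi\ge\delta\|u\|^2$$
for a constant $\delta\in\,]0,1/2[$. This proves i) for any $\delta_0\le\delta$.

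### 2.4. Bounds for the spectral gap

For $r=1$ the cells are the $U_i$. With $\beta^2=Ah^{-2}\mathcal E_h(u)$, inequality (3) gives $\|u-u_{U_i}\|_{L^2(U_i,\pi)}\le\beta$. If $U_i$ meets $U_j$, their intersection has positive measure, and
$$|u_{U_i}-u_{U_j}|\le2\beta\,\pi(U_i\cap U_j)^{-1/2}.$$
Since $\Omega$ is connected, each $U_i$ is linked to $U_1$ by a chain of such intersections. Thus $|u_{U_i}-u_{U_1}|\le C\beta$ for all $i$, and
$$\operatorname{Var}_\pi(u)\le\|u-u_{U_1}\|^2\le Ch^{-2}\mathcal E_h(u).$$
So $1$ is a simple eigenvalue, and $g=\inf\mathcal E_h(u)/\operatorname{Var}_\pi(u)\ge C_1h^2$. The function $u(x)=x_1$ has positive variance and satisfies $\mathcal E_h(u)\le\Lambda^2h^2/2$. This gives $g\le C_2h^2$ and proves ii).

### 2.5. Counting the eigenvalues near 1

Let $0\le\lambda\le1/(4A)$ and $h^2\le1/2$. Then $r=(1+2A\lambda h^{-2})^{-1/2}$ lies in $[h,1]$, and $Ar^2h^{-2}\lambda\le1/2$.

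Let $F$ be the spectral subspace of $T$ for $[1-\lambda,1]$. For $u\in F$ we have $\mathcal E_h(u)\le\lambda\|u\|^2$. If moreover $\int_Qu\,d\pi=0$ for every $Q\in\mathcal Q_r$, then (4) gives $\|u\|^2\le\frac12\|u\|^2$, so $u=0$. Therefore
$$\dim F\le\#\mathcal Q_r\le C_3(1+\lambda h^{-2})^{d/2}.$$
This proves iii), with $\delta_0=\min(\delta,1/(8A))$.

## 3. Total variation estimates

Take $h$ so small that $g\le\delta$. Then $T$ has norm $1-g$ on the functions of mean zero. By reversibility, a chain with initial law $f\pi$ has law $(T^nf)\pi$ at time $n$. We first treat initial laws that are spread out at scale $h$.

**Lemma 2.** *For each $b>0$ there is $C_b$ such that, if $f\ge0$, $\int f\,d\pi=1$ and $\|f\|^2\le bh^{-d}$, then*
$$\|T^nf-1\|_{L^1(\pi)}\le C_b(1-g)^n\qquad(n\in\mathbb N).$$

*Proof.* For $\tau\in[-1+\delta,1]$ and an integer $p\ge1$,
$$(1-\tau)\tau^{2p}\le\delta^{-1}(1-\tau^2)\tau^{2p}\le(\delta p)^{-1}.$$
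By the spectral theorem, $\mathcal E_h(T^pu)\le\|u\|^2/(\delta p)$. If $u$ is a probability density, so is $T^pu$, and the sum in (4) is then at most $J$. Hence
$$\|T^pu\|^2\le\frac{Ar^2}{\delta ph^2}\|u\|^2+AJr^{-d}\qquad(h\le r\le1).\tag5$$

We may assume $b\ge2AJ$. Fix an integer $p_0\ge2^{d+1}A/\delta$, and put $r_j=2^jh$, $n_0=0$ and $n_j=n_{j-1}+4^jp_0$. We claim that
$$\|T^{n_j}f\|^2\le br_j^{-d}\qquad\text{as long as }r_j\le1.$$
For $j=0$ this is the assumption. The induction step is (5) with $u=T^{n_{j-1}}f$, $r=r_j$ and $p=4^jp_0$:
$$\|T^{n_j}f\|^2\le2^{-d-1}br_{j-1}^{-d}+\tfrac12br_j^{-d}=br_j^{-d}.$$

The last admissible $j$ gives a time $n_*\le2p_0h^{-2}$ with $\|T^{n_*}f\|^2\le2^db$. It follows that
$$\|T^nf-1\|_{L^1(\pi)}\le\max\big(2,\sqrt{2^db}\big)(1-g)^{n-n_*}.$$
Indeed, for $n\ge n_*$ we use the $L^2$ contraction, and for $n<n_*$ the left side is at most $2$. Finally, $(1-g)^{-n_*}\le e^{2gn_*}\le e^{4p_0C_2}$. $\square$

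*Proof of iv).* Let $S(x,\cdot)$ be $\pi$ conditioned on $B(x,h)$. This ball contains a small cell, so $\pi(B(x,h))\ge ch^d$. The density of $S(x,\cdot)$ has squared norm $1/\pi(B(x,h))$, so Lemma 2 applies to it, uniformly in $x$.

By (H) and the same volume bound, $t_h(x,\cdot)\ge aS(x,\cdot)$ for a constant $a\in\,]0,1[$. Write $t_h=aS+(1-a)R$, with $R$ a Markov kernel. Expanding according to the first occurrence of $S$ gives
$$t_h^n=(1-a)^nR^n+\sum_{j=0}^{n-1}a(1-a)^jR^jS\,t_h^{n-1-j}.$$
This is a convex combination of Markov kernels. By Lemma 2, every row of $St_h^k$, and hence of $R^jSt_h^k$, is within $C(1-g)^k$ of $\pi$ in total variation. For $h$ small we have $g\le a/2$, so
$$D_h(n)\le(1-a)^n+C\sum_{j=0}^{n-1}a(1-a)^j(1-g)^{n-1-j}\le\Big(1+\frac{Ca}{a-g}\Big)(1-g)^n\le C_4(1-g)^n.$$

For the lower bound, let $\Pi u=\int u\,d\pi$. The operator $T^n-\Pi$ has norm at most $2D_h(n)$ on $L^\infty$. The same holds on $L^1$ by symmetry, and on $L^2$ by interpolation. Its norm on $L^2$ is $(1-g)^n$. This completes the proof of Theorem 1. $\square$

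## 4. Convergence of the eigenvalues

We use two standard facts about a bounded Lipschitz domain: $H^1(\Omega)$ embeds compactly in $L^2(\Omega)$, and restrictions of functions in $C_c^\infty(\mathbb R^d)$ are dense in $H^1(\Omega)$.

Extend $\rho$ and all functions on $\Omega$ by zero, and let $\omega$ be the uniform law on $B_1$. Then
$$\mathcal E_h(u)=\frac12\iint|u(x+hz)-u(x)|^2\rho_h(x,z)\,dx\,\omega(dz),\qquad\rho_h(x,z)=\min\big(\rho(x),\rho(x+hz)\big).\tag6$$
All we need about the law $\omega$ is that it is carried by $B_1$ and that $\int(z\cdot\xi)^2\omega(dz)=\alpha|\xi|^2$. Continuity of translations in $L^1$ gives
$$\iint|\rho_h(x,z)-\rho(x)|\,dx\,\omega(dz)\longrightarrow0.\tag7$$
This replaces any smoothness assumption on $\rho$.

**Lemma 3.** *Suppose that, along a sequence $h\to0$, $u_h\to u$ weakly in $L^2$ and $\sigma=\limsup h^{-2}\mathcal E_h(u_h)<\infty$. Then $u_h\to u$ strongly, $u\in H^1(\Omega)$, and $\mathcal E_0(u)\le\sigma$.*

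*Proof.* Fix $r\in\,]0,1]$, and let $[v]_r^2$ be the left side of (3) for a function $v$. Then $\limsup[u_h]_r^2\le A\sigma r^2$. The seminorm $[\cdot]_r$ is continuous, hence weakly lower semicontinuous, so $[u]_r^2\le A\sigma r^2$. The finitely many averages $(u_h-u)_Q$ tend to $0$. Therefore
$$\limsup\|u_h-u\|^2\le\limsup[u_h-u]_r^2\le4A\sigma r^2.$$
Letting $r\to0$ proves strong convergence.

For $\phi\in C_c^\infty(\Omega;\mathbb R^d)$, a translation in $x$ gives
$$\iint\frac{u_h(x+hz)-u_h(x)}h\,z\cdot\phi(x)\,dx\,d\omega=\iint u_h(x)\,z\cdot\frac{\phi(x-hz)-\phi(x)}h\,dx\,d\omega.$$
The right side tends to $-\alpha\int u\operatorname{div}\phi\,dx$. For small $h$ we have $\rho_h\ge m$ on the support of $\phi$, and by Cauchy–Schwarz the square of the left side is at most
$$2h^{-2}\mathcal E_h(u_h)\iint(z\cdot\phi)^2\rho_h^{-1}dx\,d\omega.$$
Using (7), we obtain
$$\Big(\int u\operatorname{div}\phi\,dx\Big)^2\le\frac{2\sigma}\alpha\int_\Omega|\phi|^2\rho^{-1}dx.$$
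By duality, $\nabla u\in L^2(\Omega)$ and $\int_\Omega|\nabla u|^2\rho\,dx\le2\sigma/\alpha$. $\square$

*Proof of Theorem 2.* If $u$ is the restriction of a function in $C_c^\infty(\mathbb R^d)$, then (6), (7) and Taylor's formula give $h^{-2}\mathcal E_h(u)\to\mathcal E_0(u)$. By polarization, the convergence is uniform on the unit sphere of any finite-dimensional space of such functions. Density and the min-max principle give $\limsup\mu_k(h)\le\nu_k$.

In particular, for small $h$, the values $\mu_0(h),\dots,\mu_k(h)$ are eigenvalues. Let $e_{0,h},\dots,e_{k,h}$ be orthonormal eigenfunctions. Choose a sequence $h\to0$ along which $\mu_k(h)$ tends to its lower limit $\mu$ and each $e_{j,h}$ has a weak limit $e_j$. By Lemma 3 the convergence is strong, so the $e_j$ are orthonormal. Applied to linear combinations, the lemma also gives $u\in H^1$ and $\mathcal E_0(u)\le\mu\|u\|^2$ for every $u$ in their span. Hence $\nu_k\le\mu$. $\square$

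## 5. Application to hard spheres

Let
$$\mathcal O=\big\{X=(x_1,\dots,x_N)\in(]-1,1[^d)^N:\ |x_i-x_j|>\epsilon\text{ for }i\ne j\big\},$$
and let $\pi$ be the uniform law on $\mathcal O$. One step of the chain picks $i$ uniformly, proposes a uniform point of $B(x_i,h)$ in place of $x_i$, and accepts it if the new configuration lies in $\mathcal O$. In this section $t_h$, $T_h$, $g(h)$, $D_h(n)$ and $\mu_k(h)$ refer to this reversible chain, and constants may depend on $d,N,\epsilon$.

**Theorem 3.** *Fix $d\ge2$, $N\ge2$ and $0<\epsilon\le1/(4N)$. Then $\mathcal O$ is connected and Lipschitz. The conclusions of Theorems 1 and 2 hold, with $dN$ in place of $d$ in iii), and with $\nu_k$ the Neumann eigenvalues of $-\frac1{2N(d+2)}\Delta$ on $\mathcal O$.*

As in [6, 7], we show that a power of $t_h$ dominates a ball walk, by moving into the interior and back. A family of dilations provides both these moves and the geometry of $\mathcal O$.

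For $P=(p_1,\dots,p_N)\in(\{-2,2\}^d)^N$, let $W_P\subset\mathbb R^{dN}$ be the open set defined by
$$|x_i-p_i|_\infty<5/2\ \text{ for all }i,\qquad|x_i-x_j|>2\epsilon\ \text{ whenever }p_i\ne p_j.$$
These sets cover $[-1,1]^{dN}$. To see this, link two centers when their distance is at most $2\epsilon$. Each connected cluster has diameter at most $2(N-1)\epsilon<1/2$. Assign to all its members one point of $\{-2,2\}^d$ at sup-distance at most $2$ from one of them.

**Lemma 4.** *The set $\mathcal O$ is connected and Lipschitz.*

*Proof.* Take smooth functions $\chi_P\ge0$, compactly supported in $W_P$, with sum $1$ on $[-1,1]^{dN}$. Put $V(X)=\sum_P\chi_P(X)(X-P)$. On $[-1,1]^{dN}$ this vector field has two properties:

- if a coordinate of $X$ equals $\pm1$, the same coordinate of $V(X)$ equals $\mp1$;
- if $|x_i-x_j|\le2\epsilon$, then $V_i(X)-V_j(X)=x_i-x_j$.

So at $X\in\partial\mathcal O$, every active constraint increases strictly in the direction $V(X)$. By the implicit function theorem, each of them locally defines the epigraph of a smooth function in that direction. Thus $\mathcal O$ is locally the epigraph of the maximum of these functions, which is Lipschitz.

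For connectedness we use the flow of $V$, in the spirit of [3]. In positive time it preserves the open box, and
$$|x_i(t)-x_j(t)|\ge\min\big(2\epsilon,\ e^t|x_i(0)-x_j(0)|\big).$$
The subspaces $\{x_i=x_j\}$ have codimension $d\ge2$, so any two points of $\mathcal O$ are joined by a path in the open box that avoids them. The flow eventually carries this compact path into $\mathcal O$, while its endpoints stay in $\mathcal O$ throughout. $\square$

**Lemma 5.** *For small $h$, the kernel $t_h^{2N+1}$ satisfies (H) on $\mathcal O\subset\mathbb R^{dN}$, with $h$ replaced by a fixed multiple of $h$.*

*Proof.* Only the lower bound needs proof. Put $s=h/(5\sqrt d)$ and $\eta=\epsilon s/6$. For $X\in\mathcal O\cap W_P$, let
$$x_i'=x_i+s(x_i-p_i),\qquad G_X=\prod_iB(x_i',\eta).$$
Then $|x_i'-x_i|<h/2$, and $x_i'$ lies in the box at distance at least $s$ from its faces.

Number the balls so that $|x_i-p_i|$ is nonincreasing. For $i<j$ we claim that
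$$\min\big(|x_i'-x_j'|,\ |x_i'-x_j|\big)\ge\epsilon\sqrt{1+s}\ge\epsilon+2\eta.$$
If $p_i\ne p_j$, both distances exceed $2\epsilon-h$, which suffices. If $p_i=p_j=p$, the first is $(1+s)|x_i-x_j|$. The square of the second is at least $(1+s)|x_i-x_j|^2$, because
$$2(x_i-p)\cdot(x_i-x_j)=|x_i-x_j|^2+|x_i-p|^2-|x_j-p|^2\ge|x_i-x_j|^2.$$

Consequently, moving $x_1,\dots,x_N$ in this order to arbitrary points of the balls $B(x_i',\eta)$ is a sequence of legal steps. The last center may also be moved once more within its ball. Hence
$$t_h^n(X,dZ)\ge ch^{-dN}1_{G_X}(Z)\,dZ\qquad(n=N,\ N+1).\tag8$$

Now let $X\in\mathcal O$. For small $h$, uniformly in $X$, the Lebesgue number lemma gives $P$ with $B(X,\eta/2)\subset W_P$. Use this $P$ for every $Y\in\mathcal O\cap B(X,\eta/2)$. Then $|x_i'-y_i'|<\eta$, so $|G_X\cap G_Y|\ge ch^{dN}$, and (8) gives $t_h^N(Y,G_X)\ge c$. For a Borel set $E\subset\mathcal O$, (8) and reversibility yield
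$$t_h^{2N+1}(X,E)\ge\frac c{h^{dN}}\int_{G_X}t_h^N(Z,E)\,dZ=\frac c{h^{dN}}\int_Et_h^N(Y,G_X)\,dY\ge\frac{c'}{h^{dN}}\,|E\cap B(X,\eta/2)|.\qquad\square$$

*Proof of Theorem 3.* Put $q=2N+1$. By Lemmas 4 and 5, Sections 2 and 3 apply to $T_h^q$. The map $\tau\mapsto\tau^q$ is an increasing homeomorphism of $[-1,1]$, and $1-\tau^q\le q(1-\tau)$. The gap of $T_h^q$ is therefore $1-(1-g(h))^q$, which lies between $g(h)$ and $qg(h)$. Thus i), ii) and iii) pass to $T_h$. Since $D_h$ is nonincreasing,
$$D_h(n)\le D_h\big(q\lfloor n/q\rfloor\big)\le C(1-g(h))^{q\lfloor n/q\rfloor}\le C'(1-g(h))^n.$$
The proof of the lower bound in iv) is unchanged.

Finally, (3) holds for $T_h$ because $1-T_h^q\le q(1-T_h)$. Formula (6) holds with $\omega$ the average of the uniform laws on the unit balls of the $N$ factors of $(\mathbb R^d)^N$. For this law, $\alpha=1/(N(d+2))$. Section 4 now applies without change. $\square$

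In [13] the centers may also lie on the faces of the box. The total variation bounds extend to such starting points. Indeed, almost surely no proposed center lies exactly on a face or at distance exactly $\epsilon$ from another center. So $t_h^n(X,\cdot)$ is weakly continuous in $X$, and the total variation distance is weakly lower semicontinuous.
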